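# OPTIMAL SENSOR SELECTION FOR BINARY SEQUENTIAL HYPOTHESIS TESTING CAN BE UNCOMPUTABLE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study exactly optimal on-line sensor selection for a sequential test of two simple hypotheses with no deadline. We construct one finite sensor network and one rational prior for which no computer program, even a randomized one, is a Bayes-optimal test. The sensors have finite alphabets, positive rational probabilities, equal measurement costs and symmetric Kullback-Leibler divergences. For this fixed network, it is undecidable whether a given sensor is optimal at a given rational prior, and the optimal sensor changes infinitely often as the prior increases. Minimizing the average sample number is also beyond every program, for a nonempty open set of reliability constraints. These results concern exact optimality: the Bayes risk can be approached arbitrarily closely by computable tests.

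***Index Terms***— Sequential analysis, SPRT, sensor selection, dynamic programming, undecidability.

## 1. INTRODUCTION

A fusion center that tests two hypotheses with several sensors has to decide when to stop and which sensor to query next. With one sensor, the optimal procedure is the sequential probability ratio test (SPRT), which is specified by two thresholds [1]. With several sensors, the likelihood ratio is still a sufficient statistic. It is therefore natural to look for a finite description of the optimal selection rule as well.

Sequential selection of experiments goes back to Chernoff [2], and Naghshvar and Javidi [3] obtained bounds and asymptotically optimal rules from its dynamic program. Bai, Gupta and Huang [4] considered off-line randomized selection under Wald's approximation. For symmetric hypotheses, they solved that problem in linear time once the sensors are ranked by divergence per unit cost. Li *et al.* [5] characterized the optimal on-line rule by dynamic programming. For a finite horizon, they describe it as a finite table of posterior intervals. More recent work gives approximation algorithms [6] and results for small error probabilities [7]. None of these gives an algorithm for the exactly optimal on-line rule without a deadline.

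On the negative side, general partially observable Markov decision problems are undecidable [8]. The underlying problem for probabilistic automata remains undecidable with a fixed number of states [9], even seven [10]. Those proofs store a computation in the transitions of the hidden state. Leshem [11] gives computability obstructions in sequential testing that arise from comparing effectively presented real numbers. In our problem all data are rational, and the hidden state takes two values and never changes. We know of no earlier undecidability result in this setting.

We show that the exactly optimal on-line rule need not be computable, even for the symmetric hypotheses of [4] with equal costs (Theorems 1 and 2). We first design sensors whose optimality equation contains a prescribed piecewise linear recursion. We then use the recursion to run Turing machines along the likelihood ratio axis. The main obstacle is that the test continues only on a bounded interval of log-likelihood ratios, so an infinite computation has to fit in that interval without running into its own past.

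## 2. MATHEMATICAL FORMULATION

There are two hypotheses $H_0,H_1$ and $J$ sensors. Under $H_i$, a query of sensor $j$ returns a fresh independent sample with probability mass function $f_i^j$. Every query costs $c>0$. We call the network *regular* if

- all alphabets are finite;
- $c$ and all $f_i^j(y)$ are positive rational numbers;
- the hypotheses are symmetric in the sense of [4], *i.e.*, $D(f_0^j\|f_1^j)=D(f_1^j\|f_0^j)$ for every $j$.

At each step a test takes an *action*: it queries a sensor, or it stops and accepts a hypothesis. The action may depend on the past and may be randomized. Let $N$ be the number of queries, $\alpha$ the probability of false alarm, $\beta$ the probability of detection, and $\pi_1$ the prior probability of $H_1$. A test is *Bayes-optimal* if it minimizes

$$c\,\mathbb E[N]+(1-\pi_1)\alpha+\pi_1(1-\beta). \tag{1}$$

We also consider the problem with reliability constraints,

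$$\min \mathbb E[N]\quad\text{subject to}\quad \alpha\le\alpha_0,\ \ \beta\ge\beta_0. \tag{2}$$

A test is *computable* if it is carried out by a Turing machine that may toss fair coins and that, with probability one, produces an action whenever one is due. The machine may be tailored to the network and the prior. Its time and memory are unrestricted.

We use two known facts. First, let $S_+$ and $S_-$ be the sets of integers $e\ge1$ for which the $e$-th Turing machine halts on input $e$ with output $1$ and $0$, respectively. These sets are *computably inseparable*: no total computable function into $\{0,1\}$ equals $0$ on $S_+$ and $1$ on $S_-$. Indeed, evaluating such a function at its own index gives a contradiction. In particular, both sets are infinite.

Second, by Baker's theorem [12, Theorems 2.1 and 3.1], there is an integer $\kappa\ge1$ such that

$$|n_0+n_1\log2+n_2\log3+n_3\log5|\ge X^{-\kappa} \tag{3}$$

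whenever $X\ge2$ and the $n_i$ are integers, not all zero, with $|n_i|\le X$.

## 3. SPRT WITH ON-LINE SENSOR SELECTION STRATEGY

Let $r=\pi_1/(1-\pi_1)$ be the odds, and let $v(r)$ be $1+r$ times the infimum of (1). Then $0\le v\le1$. Conditioning on the first action gives the standard optimality equation (see, *e.g.*, [3])

$$v(r)=\min\Big\{1,\ r,\ \min_j Q_j(r)\Big\},\qquad 
Q_j(r)=c(1+r)+\sum_y f_0^j(y)\,v\!\left(r\frac{f_1^j(y)}{f_0^j(y)}\right). \tag{4}$$

The terms $1$ and $r$ correspond to accepting $H_1$ and $H_0$. An action is *optimal at $r$* if its term attains the minimum.

**Lemma 1.** *A test is Bayes-optimal if and only if, almost surely, each of its actions is optimal at the current posterior odds.*

*Proof.* Define the gap of an action at $r$ to be its term in (4) minus $v(r)$, divided by $1+r$. Let $\bar v(r)=v(r)/(1+r)$. Add the expected cost and loss of the first $n$ actions to the expectation of $\bar v$ at the resulting odds, counted only if the test has not stopped. By telescoping, the total equals $\bar v(r)$ plus the expected sum of the first $n$ gaps.

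Hence a test with zero gaps has finite expected cost and stops almost surely. So does a Bayes-optimal test. For any test that stops almost surely, letting $n\to\infty$ shows that its risk is $\bar v(r)$ plus the expected sum of all its gaps. □

In particular, Bayes-optimal tests exist. Since $v$ is concave, the stopping rule can be given by two thresholds, as in the SPRT. Since $Q_j(r)\ge c(1+r)$, for $c<1$ the only optimal action is to

$$\text{accept }H_0\text{ if }r\le c,\qquad \text{accept }H_1\text{ if }r\ge1/c. \tag{5}$$

## 4. A CONSTRUCTION WITH SYMMETRIC HYPOTHESES

### 4.1. Programming the Optimality Equation

Fix $K=[10^{-6},10^6]$ and $\Lambda=\{1,2^{\pm1},3^{\pm1},5^{\pm1}\}$. We will use disjoint *bands* $r_iK$, $i=1,\dots,n$, of the odds axis as registers. A *positive form* is an expression

$$\varphi(s,u)=A+Bs+\sum_{k=1}^n\sum_{\ell\in\Lambda}p_{k\ell}\,u_{k\ell}$$

with rational coefficients and all $p_{k\ell}>0$.

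**Lemma 2.** *Let $\mathcal F_1,\dots,\mathcal F_n$ be finite nonempty sets of positive forms. There are positive rationals $r_i$ and rational affine functions $\lambda_i$ with the following property. For every sufficiently small rational $\gamma>0$, there is a regular network with one sensor for each pair $(i,\varphi)$, $\varphi\in\mathcal F_i$, such that:*

1. *The functions $v_i(s)=v(r_is)-\lambda_i(r_is)$ satisfy*
$$v_i(s)=\gamma\min_{\varphi\in\mathcal F_i}\varphi\big(s,(v_k(\ell s))_{k,\ell}\big),\qquad s\in K. \tag{6}$$
2. *For $s\in K$, the optimal actions at $r_is$ are exactly the sensors $(i,\varphi)$ whose forms attain this minimum.*
3. *For every $k$ and $\ell\in\Lambda$, sensor $(i,\varphi)$ has an outcome that moves the odds from $r_is$ to $r_k\ell s$.*

*One sensor may also be given a twin, defined in the proof. The twin has the outcomes in item 3, is optimal on the bands exactly when the original is, and leaves the conclusions otherwise unchanged.*

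*Proof.* Put $\rho=10^7$, $r_i=\rho^{2i}$, $R=\rho^{2n+1}$ and $c=1/(4R)$. All bands lie in $[1,R]$. Let $\Theta\ge R/c$ be a power of $2$, let $\varepsilon=1/(4\Theta\rho^n)$, and define

$$\lambda_i(r)=c(1+r)+\varepsilon(\rho^i+r\rho^{-i}).$$

We have $\lambda_i<1$ on $[1,R]$, and

$$\lambda_i(r)-\lambda_k(r)=\varepsilon(\rho^i-\rho^k)(1-r\rho^{-i-k}).$$

So on band $i$, the line $\lambda_i$ lies strictly below the other lines and both stopping terms.

*The sensors.* Sensor $j=(i,\varphi)$ has a *jump* outcome $(k,\ell)$ for each $k$ and $\ell$, with

$$f_0^j(k,\ell)=\gamma p_{k\ell},\qquad f_1^j(k,\ell)=\gamma p_{k\ell}\,\ell r_k/r_i .$$

This gives item 3. Every other outcome is *high*, with likelihood ratio at least $\Theta$, or *low*, with ratio at most $1/\Theta$. The high outcomes have total $H_0$-probability $\mu_0$, and the low outcomes have total $H_1$-probability $\mu_1$. These two rationals are defined by the following identity of affine functions of $s$, where $r=r_is$:

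$$c(1+r)+\mu_0+\mu_1r+\gamma\sum_{k,\ell}p_{k\ell}\lambda_k(r_k\ell s)=\lambda_i(r)+\gamma(A+Bs). \tag{7}$$

Thus $\mu_0=\varepsilon\rho^i+O(\gamma)$ and $\mu_1=\varepsilon\rho^{-i}+O(\gamma)$. The remaining $H_1$-probability goes to high outcomes, and the remaining $H_0$-probability goes to low outcomes.

*Symmetry.* We must divide these masses so that

$$\sum_y\big(f_0^j(y)+f_1^j(y)\big)\log\frac{f_1^j(y)}{f_0^j(y)}=0. \tag{8}$$

For each jump outcome, of ratio $L$ say, create a high outcome with the same value of $f_0^j+f_1^j$ and with ratio $\Theta'/L$. Here $\Theta'$ is a sufficiently large power of $2$. This uses mass $O(\gamma)$, and each such pair contributes a rational multiple of $\log2$ to (8).

For small $\gamma$, the remaining high mass has overall likelihood ratio greater than $\Theta$. For every large integer $m$, it can therefore be split into two outcomes of ratios $\Theta$ and $2^m$, with positive rational probabilities. Likewise, split the low mass into outcomes of ratios $1/\Theta$ and $2^{-m'}$.

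The sum in (8) is now a rational multiple of $\log2$. It tends to $+\infty$ as $m\to\infty$, because the $H_1$-probability of the outcome of ratio $2^m$ has a positive limit. Similarly, it tends to $-\infty$ as $m'\to\infty$. A rational mixture of two splittings that give opposite signs satisfies (8).

*The equation.* From any $r\in[1,R]$, a high or low outcome leads into the corresponding stopping region (5). These outcomes contribute $\mu_0+\mu_1r$ to $Q_j(r)$. By (7),

$$Q_j(r_is)=\lambda_i(r_is)+\gamma\varphi\big(s,(v_k(\ell s))_{k,\ell}\big)\qquad\text{whenever } r_is\in[1,R].$$

Since $0\le v\le1$, this gives $Q_j=\lambda_i+O(\gamma)$ uniformly on $[1,R]$. For small $\gamma$, only the sensors $(i,\varphi)$ can therefore be optimal on band $i$. Items 1 and 2 follow.

*The twin.* Construct a sensor like $j$, with the same jump probabilities but with $\mu_0-\gamma,\mu_1-\gamma$ in place of $\mu_0,\mu_1$. The twin behaves as this sensor with probability $c/(c+\gamma)$ and otherwise returns an uninformative erasure. It satisfies (8), and on $[1,R]$,

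$$Q_{\rm twin}-v=\frac{c}{c+\gamma}\,(Q_j-v).$$

It attains the minimum in (4) there exactly when $j$ does, so the preceding argument applies to the enlarged network. □

The positivity of the coefficients can be removed by storing each quantity as the difference of two registers. Call a function *piecewise linear* (PL) if it is built from rational affine functions by finitely many sums, rational multiples, minima and maxima. For a PL map $\Phi$ with values in $\mathbb R^d$, consider the system

$$u(s)=\gamma\,\Phi\big(s,(u(\ell s))_{\ell\in\Lambda}\big),\qquad s\in K. \tag{9}$$

**Lemma 3.** *For every PL map $\Phi$ and every sufficiently small rational $\gamma>0$, there are a network as in Lemma 2 and a solution $u:(0,\infty)\to\mathbb R^d$ of (9) whose coordinates are differences $v_i-v_k$. The network has a decision band $r_{\rm dec}K$ with two sensors, numbered $1$ and $2$. If $Y$ is the last coordinate of $u$ and $s\in K$, then sensor $1$ is optimal at $r_{\rm dec}s$ exactly when $Y(s)\ge0$, and sensor $2$ exactly when $Y(s)\le0$.*

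*Proof.* Every PL function is a difference of two minima of finitely many rational affine functions. Indeed, such differences are closed under sums and rational multiples, and

$$\min(P_1-P_2,\ P_3-P_4)=\min(P_1+P_4,\ P_3+P_2)-(P_2+P_4).$$

Write $\Phi_m=\min\mathcal F_{m+}-\min\mathcal F_{m-}$ accordingly. Allocate bands $m+$ and $m-$ to these two sets, and substitute $u_m=v_{m+}-v_{m-}$ in all forms.

Add a decision band with forms $-Y(s)$ and $Y(s)$. For later use, also add a *start band* $r_{\rm st}K$ with forms $0$ and $s-1$, and give the first of its sensors a twin.

Finally, add $C\sum_{k,\ell}v_k(\ell s)$ to every form, with one integer $C$ large enough to make all forms positive. This common term changes no minimizer and cancels in $v_{m+}-v_{m-}$. Lemma 2 gives the claim. □

### 4.2. Routes That Stay Away from Their Past

Equation (9) can carry the configuration of a machine from $s$ to $2s$, $3s$ or $s/5$ while advancing the machine by one round. By continuity, however, a configuration stored at one point also disturbs a neighborhood of that point. We will make these neighborhoods shrink geometrically with time. We then need bounded routes that never re-enter them and that the machine can compute as fast as it moves. The nowhere dense orbits of Katznelson [13] are a qualitative precedent for such routes.

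We work with $\log s$. A *walk* has steps in $\{\log2,\log3,-\log5\}$. A *node* is a walk together with a time at which it is defined.

**Lemma 4.** *There are times $0=t_1<t_2<\cdots$, a leader walk starting at $0$ at time $0$, and for each $e\ge1$ a worker walk starting at time $t_e$ from the leader's position, such that:*

1. *All positions lie in $[-10,10]$, and the starting positions of the workers increase strictly with $e$.*
2. *For some constant $\kappa'$, any two distinct leader nodes, or any two distinct worker nodes, at times $t\le t'$ are at distance at least $(t+2)^{-\kappa'}$.*
3. *All workers present at a given time take the same step. A multitape Turing machine, working in rounds of boundedly many operations, prints in round $t$ the leader's step, the workers' step, and whether $t+1$ is one of the $t_e$.*

*Proof.* We use scales $h_{k+1}=h_k^E$. The integer constants $E$, $F$ and $h_1$ are chosen below, in that order, with $F\ge\max(E,13)$ and $h_1\ge F$. Whenever several choices are possible in the construction, take the first.

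*Step 1: the stages.* Stage $k$ runs from time $t_k$ to time $t_{k+1}$. It uses three words of steps $A_k,B_k,C_k$, called *blocks*, of a common length $L_k\le h_k$. Their sums $a_k,b_k,-\omega_k$ are linearly independent over $\mathbb Q$ and satisfy

$$\xi_k<a_k<2\xi_k<b_k<3\xi_k<\omega_k<4\xi_k \tag{10}$$

for a rational $\xi_k\le1/2$. The first blocks are the single steps $\log2,\log3,-\log5$, with $\xi_1=1/2$.

In stage $k$ the leader follows $B_kU_k$ and the workers follow $A_kU_k$. The word $U_k$ consists of $p$ copies of $A_k$ and $q=\lfloor pa_k/\omega_k\rfloor$ copies of $C_k$, where $p=p_k$ is chosen in Step 2. A copy of $C_k$ follows the $i$-th copy of $A_k$ whenever $\lfloor iq/p\rfloor$ increases.

The sum of $U_k$ lies in $[0,\omega_k)$, and $ia_k-\lfloor iq/p\rfloor\omega_k\in[0,2\omega_k)$ for $0\le i\le p$. Hence the partial sums of $A_kU_k$ and $B_kU_k$ at block boundaries lie in $[0,13\xi_k]$.

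Let $z_k$ be the position of worker $1$ at time $t_k$, and put $\Delta_e=\sum_{i<e}(b_i-a_i)$. Worker $e$ is always at offset $\Delta_e$ from worker $1$. Both $\Delta_e$ and the starting position $z_e+\Delta_e$ increase strictly with $e$.

*Step 2: obstacles and the choice of $p$.* Fix $k$ and drop it from $a,b,\omega,\xi,h$. Let $P_k$ be the set of sums of all prefixes of the three blocks, including the empty prefix. Let $X_k$ be the set of positions of all nodes with time at most $\min(t_k,h)$. Define

$$Z=\{x-\Delta_e-y:\ x\in X_k,\ 1\le e\le k+1,\ y\in P_k\}.$$

Then $|Z|\le(k+1)^2(h+1)(3h+1)<m$, where $m=h^6$.

By (3) and independence, a nonzero integer triple with entries at most $X$ in absolute value satisfies

$$|xa+yb+z\omega|\ge(3Xh)^{-\kappa}. \tag{11}$$

Write $\|\cdot\|$ for the distance to $\omega\mathbb Z$, and set

$$\eta=\eta_k=\tfrac14(48m^2h)^{-\kappa},\qquad \xi'=\xi_{k+1}=\eta/100 .$$

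Since $a,b<\omega$, inequality (11) gives

$$\|xa+yb\|\ge4\eta\quad\text{for integers }(x,y)\ne(0,0),\ \ |x|,|y|\le8m^2. \tag{12}$$

In particular $4\eta\le a$, so $\xi'\le\xi/200$.

Choose $p\in[h^F,h^F+8m^2)$ so that $z_{k+1}\equiv z_k+(p+1)a\pmod\omega$ satisfies

$$\|z_{k+1}+ia-\zeta\|\ge2\eta,\quad \|z_{k+1}-ib-\zeta\|\ge2\eta\qquad(0\le i\le3m,\ \zeta\in Z). \tag{13}$$

There are fewer than $8m^2$ conditions, and by (12) each excludes at most one $p$. So a choice exists.

*Step 3: the sums of the next blocks.* By Dirichlet's approximation theorem, there are integers $1\le j\le4/\xi'$ and $0\le i\le j$ with

$$|j(a+\omega)-i(b+\omega)|<\xi'.$$

By (11), the left side is at least $(12h/\xi')^{-\kappa}$. Successive multiples of $j(a+\omega)$ thus go around the circle of length $b+\omega$ in steps shorter than $\xi'$, completing a turn within $5(12h/\xi')^\kappa$ steps.

Put $w=(20/\xi')(12h/\xi')^\kappa$. It follows that any $w+1$ consecutive integers contain an $n_1$ for which $n_1(a+\omega)$ lies, modulo $b+\omega$, in any prescribed open interval of length $\xi'$.

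The number $w\ge m$ is a fixed polynomial in $h$. Fix $E\ge2$, depending only on $\kappa$, so that $G=h^{E-1}\ge10^4w$. Put $n^*=G\omega/(a+b+2\omega)>G/4$. An integer triple with $n_1+n_2+n_3=G$ has *value*

$$n_1a+n_2b-n_3\omega=n_1(a+\omega)+n_2(b+\omega)-G\omega .$$

We can therefore choose three such triples as follows.

| Triple | Range of $n_1-\lceil n^*\rceil$ | Range of the value |
|---|---|---|
| $\mathbf n_A$ | $[0,w]$ | $(\xi',2\xi')$ |
| $\mathbf n_B$ | $[2w,3w]$ | $(2\xi',3\xi')$ |
| $\mathbf n_C$ | $[0,w]$ | $(-4\xi',-3\xi')$ |

In each triple, $n_1$ and $n_2$ are within $5w$ of $n^*$.

The three triples are linearly independent. Otherwise, having the same coordinate sum, they would satisfy $\mathbf n_B-\mathbf n_A=\theta(\mathbf n_A-\mathbf n_C)$ for some $\theta$. The first coordinates force $|\theta|\ge1$, while the values force $|\theta|<1/2$. Consequently the three values are linearly independent over $\mathbb Q$.

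*Step 4: arranging the next blocks.* Fix one of the triples. Call $(x,y)\in\mathbb Z^2$ *blocked* if $\|z_{k+1}+xa+yb-\zeta\|<\eta$ for some $\zeta\in Z$. By (12), each $\zeta$ blocks at most one site in a square of side $6m$. Such a square therefore contains fewer than $m$ blocked sites.

Let $M=\lfloor2n^*/(3m)\rfloor$, so that $n_1/M$ and $n_2/M$ lie in $[m,2m]$. For $0<i<M$, choose integers

$$x_i\in[in_1/M,\ in_1/M+m),\qquad y_i\in[in_2/M,\ in_2/M+m)$$

such that column $x_i$ and row $y_i$ have no blocked site in the square of side $6m$ centered at $(in_1/M,in_2/M)$. Put $(x_0,y_0)=(0,0)$ and $(x_M,y_M)=(n_1,n_2)$.

The monotone staircase

$$(x_{i-1},y_{i-1})\to(x_i,y_{i-1})\to(x_i,y_i),\qquad i=1,\dots,M,$$

has no blocked site. For the interior segments this holds by construction. For the first and last segments it follows from (13) and $\|n_1a+n_2b\|<\eta$.

Follow the staircase, writing $A_k$ for each horizontal unit step and $B_k$ for each vertical one. After each of them, append $C_k$ if the running sum is at least $\omega/2$. All running sums lie in $[-\omega/2,3\omega/2)$, and the final one lies in $[-\omega/2,\omega/2)$. The final sum is therefore the value of the triple, and the word has exactly $G$ blocks.

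This defines $A_{k+1},B_{k+1},C_{k+1}$. They have common length $GL_k\le h_{k+1}$ and satisfy (10).

Each element of $P_{k+1}$ is one of these running sums plus an element of $P_k$. By the definition of $Z$, we obtain

$$P_{k+1}\subset P_k+[-6\xi_k,6\xi_k],\qquad 
\operatorname{dist}(z_{k+1}+\Delta_e+P_{k+1},\,X_k)\ge\eta_k\quad(e\le k+1). \tag{14}$$

*Step 5: boundedness and separation.* A node in stage $j\ge k$ lies within $13\xi_j$ of $z_j+\Delta_e+P_j$ for some $e\le j$. For the leader, take $e=j$. We have $|z_{i+1}-z_i|\le6\xi_i$ and $|\Delta_{i+1}-\Delta_i|\le2\xi_i$. With the inclusion in (14), this puts the node within

$$14\sum_{i\ge k}\xi_i\le15\xi_k$$

of $z_k+\Delta_{\min(e,k)}+P_k$. Taking $k=1$ completes item 1. Applying the bound with $k+1$ and using (14), we see that every node of time at least $t_{k+1}$ is at distance at least $\eta_k/2$ from $X_k$.

Stage $k$ lasts between $h_k^F$ and $5h_k^{F+1}$ steps. Hence $t_{k+1}\le h_k^{F+3}$, and $t_k\ge h_k$ for $k\ge2$.

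Take two nodes as in item 2, and let $k\ge2$ be least with $t\le h_k$. The earlier position belongs to $X_k$. If $t'\ge t_{k+1}$, the distance is at least $\eta_k/2$.

Suppose instead that $t'<t_{k+1}$. A position at time $t$ equals $n_1\log2+n_2\log3-n_3\log5$ with $n_i\ge0$ and $n_1+n_2+n_3=t$. So nodes at different times have different positions. Different workers at the same time have different offsets. In either case (3) bounds the distance below by $h_k^{-\kappa(F+3)}$.

Since $1/\eta_k$ is a fixed polynomial in $h_k$ and $h_k\le\max(h_2,t^E)$, item 2 follows.

*Step 6: computation in real time.* Call $(A_k,B_k,C_k,p_k,q_k)$ the *plan* of stage $k$. In computing the plans up to stage $k$, every list and search has size polynomial in $h_k$, with exponent independent of $F$. The long words $U_i$ need not be written out, since only their lengths, their sums and at most $h_k$ of their steps are used.

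All integers involved have $O(F\log h_k)=O(h_k^2)$ bits. Every comparison is a sign test of a form as in (3), so polynomially many digits of the three logarithms decide it. Thus plan $k$ can be computed from scratch and placed on cleared, rewound tapes in at most $h_k^{E'}$ operations, with $E'$ independent of $F$ and $h_1$.

Choose $F\ge\max(EE',13)$. Then plan $k+1$ can be prepared during stage $k$, on a second set of tapes, at one operation per round.

Meanwhile the current blocks are printed from their tapes. Two copies of each are kept, so that one can be rewound while the other is read. Determining the next block requires updating $i$ and $iq\bmod p$, which takes $O(\log p)$ operations. These are spread over the $L_k$ rounds of the current block. For $h_1$ large and $k\ge2$, we have $L_k\ge\sqrt{h_k}\ge\log_2p_k$, so the work per round is bounded. Stage $1$ is finite and is stored in the finite control. This proves item 3. □

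### 4.3. Running Machines along the Routes

Let $g_e$ be the exponential of the starting position of worker $e$. The numbers $g_e$ form a computable, strictly increasing sequence of rationals in $K$. The next lemma makes worker $e$ run the $e$-th Turing machine and send the result back to $g_e$.

**Lemma 5.** *There is a PL map $\Phi$ such that, for all sufficiently small $\gamma>0$, the last coordinate $Y$ of every solution of (9) that is bounded on $K$ satisfies*

$$Y(g_e)>0\ \text{ if }e\in S_+,\qquad Y(g_e)<0\ \text{ if }e\in S_-,\qquad Y(g_e)=0\ \text{ otherwise}.$$

*Proof.* *Step 1: the machines.* Every walk carries a copy of the machine of Lemma 4, with a flag giving its type: leader ($\mathsf l$) or worker ($\mathsf w$). The leader also keeps the stage number in unary. Worker $e$ begins with a copy of the leader's configuration and a changed flag. It uses the stored number to simulate machine $e$ on input $e$, by one operation of a universal machine per round. Its *answer* is $+1$ once the simulation has halted with output $1$, is $-1$ once it has halted with output $0$, and is $0$ otherwise.

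There are two nodes at time $0$, one of each type. Every later node has one *parent*. This is the preceding node of the same walk or, for a new worker, the preceding leader node. A node has at most one child of each type.

*Step 2: encoding.* We use the stack encoding of Siegelmann and Sontag [14]. Replace the tapes by stacks over $\{1,3\}$, and encode a stack $\sigma_1\sigma_2\cdots$, top first, by $\sum_i\sigma_i4^{-i}$. With one more coordinate for the control state, a configuration becomes a rational vector $x$ with entries in $[0,1]$.

A round depends on the control state and boundedly many top symbols. The sets $\{0\}$, $[1/4,1/2]$ and $[3/4,1]$ are disjoint, so the possible cases lie in finitely many disjoint closed rational boxes. On each box the following functions are rational and affine:

- the indicator $\chi_{\tau\ell}(x)$ that the node has a child of type $\tau$ reached by the step $\log\ell$;
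- the configuration $\psi_\tau(x)$ of its child of type $\tau$, or $0$ if there is none;
- the answer $o(x)$, taken to be $0$ for the leader.

For $b\ge0$ let $\operatorname{clip}(y,b)=\max(-b,\min(y,b))$, applied coordinatewise. Each function $f$ in the list has a positively homogeneous PL extension $\hat f$ with $\hat f(a,ax)=af(x)$ for $a\ge0$ and $x$ in the boxes:

$$\hat f(a,y)=\sum_B\operatorname{clip}\Big(f_B(a,y),\ M_0\big(\varepsilon_0a-\operatorname{dist}(y,aB)\big)_+\Big).$$

Here $f_B$ is the homogenized affine formula on the box $B=\prod_i[l_i,l_i']$, and

$$\operatorname{dist}(y,aB)=\max_i\max(0,\ al_i-y_i,\ y_i-al_i').$$

The rational $\varepsilon_0>0$ is smaller than all distances between boxes, and the integer $M_0$ is such that $M_0\varepsilon_0$ bounds $|f|$ on the boxes.

*Step 3: the forward signal.* A signal is a triple $(a,d,y)$, where $a$ is an amplitude, $d$ measures distance from a node, and $y$ carries a configuration. Define the positively homogeneous PL maps

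$$\operatorname{Cut}(a,d,y)=\operatorname{clip}\big((a,d,y),(2a-d)_+\big),$$

$$T_{\tau\ell}(a,d,y)=\operatorname{Cut}\Big(\tfrac12\min\{a,\hat\chi_{\tau\ell}(a,y)\},\ d,\ \tfrac12\hat\psi_\tau(a,y)\Big).$$

For a configuration $x$, $a>0$ and $d\ge0$, we claim that

$$T_{\tau\ell}\big(\operatorname{Cut}(a,d,ax)\big)=\chi_{\tau\ell}(x)\operatorname{Cut}\big(\tfrac a2,\ d,\ \tfrac a2\psi_\tau(x)\big). \tag{15}$$

If $d\le a$, the inner Cut changes nothing and (15) follows from the definitions. If $d>a$, the first two coordinates of the inner Cut are equal, so the left side is zero. The right side is then zero as well.

For a node $\nu$ with time $t$, position $\log s_\nu$ and configuration $x_\nu$, put

$$W_\nu(s)=\gamma^{t+1}\operatorname{Cut}\big(\delta2^{-t},\ |s/s_\nu-1|,\ \delta2^{-t}x_\nu\big).$$

If $\delta\le1/4$, this vanishes unless $|\log s-\log s_\nu|\le4\delta2^{-t}$. Fix a rational $\delta\in(0,1/4]$ with $8\delta2^{-t}<(t+2)^{-\kappa'}$ for all $t$. By Lemma 4, nodes of the same type then have disjoint supports, and all supports lie in $[10^{-5},10^5]$. Let $W_\tau^*$ be the sum of $W_\nu$ over the nodes of type $\tau$.

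Let $x^0_\tau$ be the two initial configurations, and let

$$b(s)=\big(\min\{2\cdot10^5s-1,\ 2-10^{-5}s\}\big)_+.$$

The first coordinates of our system are two signals $W_{\mathsf l},W_{\mathsf w}$, with equations

$$W_\tau(s)=\gamma\operatorname{clip}\Big(\operatorname{Cut}(\delta,|s-1|,\delta x_\tau^0)+\sum_{\tau'}\sum_{\ell\in\{2,3,1/5\}}T_{\tau\ell}\big(W_{\tau'}(s/\ell)\big),\ \ b(s)\Big). \tag{16}$$

The functions $W_\tau^*$ solve (16). Indeed, at most one term of $W^*_{\tau'}(s/\ell)$ is nonzero. By (15), $\gamma T_{\tau\ell}$ turns that term into the term of the corresponding child, or into zero if there is no such child. The first summand supplies the node of time $0$. The outer clip has no effect, because its argument is bounded by $1$ and vanishes outside $[10^{-5},10^5]$, while $b\ge1$ on that interval.

This solution is unique on $K$ among solutions bounded on $K$. If $b(s)=0$, the right side of (16) is zero. If $b(s)>0$, all the points $s/\ell$ lie in $K$. PL maps are Lipschitz, and those in (16) do not depend on $\gamma$. So for small $\gamma$, the right side is a contraction in the supremum norm on $K$.

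*Step 4: the backward signal.* The last coordinate has the equation

$$Y(s)=\gamma\Big[\hat o\big(W_{\mathsf w}(s)\big)+\sum_{\ell\in\{2,3,1/5\}}\operatorname{clip}\Big(Y(\ell s),\ \big|\hat\chi_{\mathsf w\ell}\big(W_{\mathsf w}(s)\big)\big|\Big)\Big], \tag{17}$$

where the extensions ignore the coordinate $d$. Equations (16) and (17) define $\Phi$.

Fix worker $e$. At its node $\nu$ of time $t$, we have $W_{\mathsf w}(s_\nu)=a_t(1,0,x_\nu)$ with $a_t=\delta\gamma^{t+1}2^{-t}$. Write $Y_t=Y(s_\nu)$ and $o_t=o(x_\nu)$. Then (17) reads

$$Y_t=\gamma\big[a_to_t+\operatorname{clip}(Y_{t+1},a_t)\big].$$

For $\gamma\le1/2$ this gives $|Y_t|\le a_t$ for all $t\ge t_e$. Since $a_{t+1}\le a_t$, the clip has no effect, and

$$Y(g_e)=\sum_{t\ge t_e}\gamma^{\,t-t_e+1}a_to_t .$$

If $e\in S_+$, the answers are $0$ up to some time and $+1$ afterwards. If $e\in S_-$, they are $0$ and then $-1$. Otherwise they are all $0$. □

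### 4.4. Uncomputability of the Optimal Strategy

Combining the five lemmas gives the main result.

**Theorem 1.** *There are a regular network and a rational prior $\pi^*$ with the following properties.*

1. *No computable test is Bayes-optimal at $\pi^*$.*
2. *No algorithm decides, given a rational prior, whether sensor $1$ is an optimal first action.*
3. *Along some increasing sequence of rational priors, the unique optimal action alternates between sensors $1$ and $2$. Hence no partition into finitely many intervals describes a rule that is optimal at every prior.*
4. *No algorithm decides, given rationals $r,r'>0$ and $q$, whether $v(r)-v(r')=q$.*

*Proof.* Apply Lemma 3 to the map of Lemma 5, with a rational $\gamma$ small enough for both. The resulting solution is bounded on $K$, because $v$ is bounded and the $\lambda_i$ are affine. At odds $r_{\rm dec}g_e$, the unique optimal action is therefore sensor $1$ if $e\in S_+$ and sensor $2$ if $e\in S_-$.

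An algorithm as in item 2 would separate $S_+$ from $S_-$. Item 3 holds because $g_e$ increases and both sets are infinite.

For item 4, note that $Y(g_e)$ has the form $v(r)-v(r')-q$, with $r,r',q$ computable from $e$. Deciding whether it vanishes would decide membership in $S_+\cup S_-$. Running machine $e$ whenever $e$ is a member would then separate the two sets.

For item 1, let $\pi^*$ have odds $r_{\rm st}$, and suppose that a computable test is Bayes-optimal. Given $e\ge2$, simulate the test as follows.

Whenever an action is due, search through finite strings of further coin tosses until one makes the test act. The execution so far has positive probability, so the search ends. By Lemma 1, the action found is optimal. While the odds lie in a band, Lemma 2 shows that this action is a sensor of that band. Answer the $t$-th query with the jump outcome $({\rm dec},\ell)$, where $\log\ell$ is the leader's $t$-th step.

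The leader stays in $[-10,10]$, so these answers keep the odds in the decision band. After $t_e$ queries the odds equal $r_{\rm dec}g_e$. Find the next action, and output $0$ if it is sensor $1$ and $1$ otherwise.

This procedure halts for every $e\ge2$, with output $0$ on $S_+$ and $1$ on $S_-$. The single value $e=1$ can be handled by a table. This contradicts inseparability. □

## 5. TESTS WITH RELIABILITY CONSTRAINTS

We now turn to problem (2). The next result holds on an open set of constraints, so it covers rational values of $\alpha_0$ and $\beta_0$.

**Theorem 2.** *For the network and prior of Theorem 1, there is a nonempty open set of pairs $(\alpha_0,\beta_0)$ for which the minimum in (2) is attained, but not by any computable test.*

*Proof.* At odds $r_{\rm st}$ we have $s=1$, so the forms $0$ and $s-1$ agree. Both sensors of the start band are optimal there, and so is the twin. Consider three tests that begin with these three sensors, repeating the twin until it returns something other than an erasure. Afterwards all three follow the same optimal stationary rule. By Lemma 1 they are Bayes-optimal.

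Their jump probabilities and continuations coincide. Their error pairs $(\alpha,1-\beta)$ therefore differ only through the initial $(\mu_0,\mu_1)$. By (7) and the definition of the twin, the second and third pairs differ from the first by

$$(-\gamma,\ \gamma/r_{\rm st})\qquad\text{and}\qquad(-\gamma,\ -\gamma).$$

These vectors are linearly independent. Randomizing among the three tests thus gives Bayes-optimal tests whose error pairs fill a nondegenerate triangle.

Let $(\alpha_0,1-\beta_0)$ be an interior point of the triangle, and let $\mathcal T$ be the corresponding test. A feasible test with smaller $\mathbb E[N]$ would have smaller Bayes risk, so $\mathcal T$ solves (2). Every other solution has the same $\mathbb E[N]$ and no larger errors, so it is Bayes-optimal too. By Theorem 1, no solution is computable. □

## 6. CONCLUDING REMARKS

For two simple hypotheses, the two-threshold stopping rule survives the addition of sensor selection, but the optimal selection rule may admit no algorithm. This happens with finite alphabets, equal costs and symmetric hypotheses. A general solution must therefore give up exactness or restrict the networks or the strategies. The off-line solution of [4], which uses Wald's approximation, is of this kind and is not contradicted by our results.

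Approximation is always possible. A Bayes-optimal test has $\mathbb E[N]\le1/c$, so truncating it after $n$ queries adds at most $1/(cn)$ to its risk. Backward induction in rational arithmetic then gives a computable test within $1/(cn)$ of the optimum.

Our network has a very large number of sensors and relies on exact relations among their probabilities, so the results make no claim about typical networks. We have not determined whether two sensors suffice, or whether comparing a single value $v(r)$ with a rational threshold is decidable.
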